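# Learning Communicating Automata by Looking Two Letters Ahead

Claude

*Autonomous unpublished manuscript*

***Index Terms*—Requirements elicitation; inductive learning; message sequence charts; communicating automata**

***Abstract*—Bollig, Katoen, Kern and Leucker showed that several classes of communicating finite-state machines (CFMs) can be learned from message sequence charts (MSCs). This paper gives a simpler proof. The key observation is that a conjectured automaton already describes a set of MSCs if it is correct on the observation table extended by one letter. For universally and for existentially bounded CFMs, one test by membership queries therefore replaces all structural analysis of conjectures. For deadlock-free weak CFMs, one additional graph search suffices, and the bound on membership queries improves by an exponential.**

## I. Introduction

The designer of a distributed system can often judge individual scenarios long before she can write down the system. Bollig, Katoen, Kern and Leucker [8] turned this into a synthesis method. A teacher classifies MSCs and judges proposed CFMs, and a learner arrives at a CFM with exactly the intended behavior. Their main result is that the following classes are learnable in this way:

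- universally bounded CFMs, as well as their deterministic and their deadlock-free subclass;
- existentially $B$-bounded CFMs, for every fixed $B$;
- deterministic universally bounded deadlock-free weak CFMs.

The obstacle is that Angluin's algorithm [4] conjectures arbitrary finite automata, whereas the teacher must only be shown CFMs of the chosen class. In [8], each conjecture is therefore analyzed and repaired. Its states are labeled with channel contents, and its transitions are checked against a diamond property with side conditions on these labels. In the weak case, its projections are also determinized, and the resulting machine is explored for overflows, deadlocks and surplus words.

Our proof differs in three respects:

(i) The labeling and diamond procedures disappear. The learner only compares its conjecture with the target on a small set of words, whose definition does not mention processes, channels or bounds (Lemma 3).

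(ii) The weak case becomes one reachability question about the conjecture itself. The same argument proves the realizability criterion that [8] has to import (Lemma 4).

(iii) No learning theorem or decidability result is quoted.

We import only the classical translations from finite automata to CFMs with control messages (Theorem 1), as [8] does too. They convert a conjecture into a CFM once it is known to describe a set of MSCs. The weak case does not use them.

*Organization.* Section II fixes the model, and Section III treats observation tables. Section IV proves learnability and the complexity bounds, that is, the results of [8, Section IV]. Section V discusses earlier work.

## II. MSCs and Communicating Automata

### A. Message Sequence Charts

Fix $k\ge2$ processes and $\mu\ge1$ messages, with a FIFO channel from each process to each other process. The alphabet $Act$ consists of the actions $!(p,q,c)$, by which $p$ sends $c$ to $q$, and $?(q,p,c)$, by which $q$ receives it. Let $Act_p$ be the set of actions of $p$, and let $u{\restriction}p$ be the projection of $u$ onto $Act_p$. We write $\mathit{pref}$ and $\mathit{suff}$ for sets of prefixes and suffixes.

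A word is *proper* if it can be executed on initially empty channels. It is *well-formed* if it also leaves them empty. Thus the proper words are the prefixes of the well-formed ones. For $B\in\mathbb N\cup\{\infty\}$, let $W_B$ be the set of well-formed words during which no channel holds more than $B$ messages. Put $W=W_\infty$. Unless stated otherwise, the *domain* $\mathcal D$ is one of the sets $W_B$.

The *MSC* of $w\in W$ is the labeled partial order on its positions generated by two kinds of constraints. The events of each process keep their order, and the $i$-th send on a channel precedes the $i$-th receive. Two well-formed words have the same MSC, written $w\approx w'$, iff they have the same projections. The $\approx$-class of $w$ is the set of *linearizations* of its MSC. Let $[K]$ denote the closure of $K\subseteq W$ under $\approx$.

We call $K$ *$\mathcal D$-saturated* if $K\subseteq\mathcal D$ and $K=[K]\cap\mathcal D$. We write $u\equiv u'$ if $uv\in\mathcal D\Leftrightarrow u'v\in\mathcal D$ for all $v$. Clearly, $u\equiv u'$ implies $ua\equiv u'a$.

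**Lemma 1**

a) *If $uv\in\mathcal D$ and $u'v\in\mathcal D$ for some $v$, then $u\equiv u'$.*

b) *If $w\approx w'$ and both lie in $\mathcal D$, then $w$ can be turned into $w'$, without leaving $\mathcal D$, by swapping adjacent actions of different processes.*

*Proof:* a) Suppose that $v$ has $d$ more receives than sends on some channel. After $u$, this channel holds exactly $d$ messages, namely the first $d$ that $v$ receives from it. The same is true after $u'$. So $u$ and $u'$ both respect the bound and leave the same channel contents. Hence they have the same continuations.

b) For $\mathcal D=W_B$ with $B$ finite, add the constraints that the $i$-th receive on a channel precedes the $(i+B)$-th send. The linearizations in $\mathcal D$ are exactly the total orders that satisfy all constraints. Bubble-sort $w$ into $w'$. Each step swaps two neighbors that $w$ and $w'$ order differently, so no constraint relates them. ∎

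The same constraints let us compute a linearization in $\mathcal D$, if there is one, by topological sorting.

### B. Communicating Finite-State Machines

A *CFM* $\mathcal A$ has a set of initial tuples of states and, for each process $p$, a nonempty finite automaton with its own final states. Each transition of this automaton carries an action of $Act_p$ and a *control message*. The size $|\mathcal A|$ is the total number of local states.

A *run* on a proper word $u$ consists of local paths that start in an initial tuple and spell the words $u{\restriction}p$, such that matching sends and receives carry the same control message. It is *accepting* if $u\in W$ and all paths end in final states. Since acceptance of a well-formed word depends only on its projections, the language $L(\mathcal A)$ is closed under $\approx$.

As in [8], $\mathcal A$ is called

- *deterministic* if a send transition is determined by its source and action, and a receive transition by its source, action and control message;
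- *deadlock-free* if every run extends to an accepting run;
- *weak* if it has one initial tuple and one control message;
- *universally $B$-bounded* if $L(\mathcal A)\subseteq W_B$, and *universally bounded* if this holds for some finite $B$;
- *existentially $B$-bounded*, for finite $B$, if $L(\mathcal A)=[L(\mathcal A)\cap W_B]$.

### C. Implementability

**Theorem 1** *Let $\mathcal H$ be a deterministic finite automaton (DFA) whose language is $\mathcal D$-saturated.*

a) *If $\mathcal D=W$, one can compute a deterministic universally bounded CFM [13] and a deadlock-free universally bounded CFM [5], each accepting $L(\mathcal H)$.*

b) *If $\mathcal D=W_B$ with $B$ finite, one can compute an existentially $B$-bounded CFM accepting $[L(\mathcal H)]$ [11].*

Where these papers use a set of final tuples, one takes a disjoint copy of the machine for each such tuple. The empty language is accepted by a CFM without initial tuples.

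## III. Learning Regular Languages

We use a standard variant [17, 19] of Angluin's tables. Let $L\subseteq Act^*$ be regular, and let $N$ be the number of states of its minimal complete DFA. A DFA *errs* on a word if it disagrees with $L$ on it.

A *table* consists of a finite prefix-closed set $S$ and a finite suffix-closed set $V$, both containing $\epsilon$. The *row* of a word $u$ is $\{v\in V\mid uv\in L\}$. The words of $S$ are required to have distinct rows, so $|S|\le N$.

The table is *closed* if every word of $S\cdot Act$ has the same row as some word of $S$. It then defines a DFA $\mathcal H$ with states $S$, initial state $\epsilon$ and final states $S\cap L$. The $a$-successor of $s$ is the word of $S$ that has the row of $sa$.

**Lemma 2** *Let $\mathcal H$ be the DFA of a closed table $(S,V)$.*

a) *Each $s\in S$ leads $\mathcal H$ to the state $s$, and this state accepts $v\in V$ iff $sv\in L$.*

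b) *If $\mathcal H$ errs on $w$, then the table $(S,V\cup\mathit{suff}(w))$ is not closed.*

*Proof:* a) The first claim holds because $S$ is prefix-closed. The second is clear for $v=\epsilon$. Let $av\in V$, and let $s'$ be the $a$-successor of $s$. Then $s$ accepts $av$ iff $s'$ accepts $v$. By induction this means $s'v\in L$, and by equality of rows it means $sav\in L$.

b) Rows that agree on the larger set also agree on $V$. So if the new table were closed, it would define the same DFA. By a), applied to the new table with $s=\epsilon$ and $v=w$, this DFA would not err on $w$. ∎

## IV. Learning Communicating Finite-State Machines

A *rule* $X\vdash Y$ consists of a finite set $X\subseteq\mathcal D$ and a nonempty decidable set $Y\subseteq\mathcal D$. A language $K$ *breaks* the rule if $X\subseteq K$ and $Y\cap K=\emptyset$. Rules will be needed for weak CFMs only.

The teacher is that of [8]. She knows a target $\mathcal A$ in a class $\mathfrak C$ and answers three kinds of requests:

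- In a *membership query*, she tells whether $\mathcal A$ accepts a given MSC.
- In an *equivalence query*, she is given a CFM of $\mathfrak C$. She accepts it if it is equivalent to $\mathcal A$, and otherwise returns an MSC on which the two differ.
- Given a rule $X\vdash Y$ that is valid for $\mathfrak C$ and has $X\subseteq L(\mathcal A)$, she supplies an MSC of $\mathcal A$ with a linearization in $Y$.

**Definition 1 (Learning Setup, after [8])** *A* learning setup *for $\mathfrak C$ consists of a set $\mathcal D\subseteq W$, a set $\vdash$ of rules and a computable map $\mathit{synth}$, subject to the conditions below. Call a language* admissible *if it is regular, is $\mathcal D$-saturated and breaks no rule.*

1. *For each $\mathcal A\in\mathfrak C$, the language $L=L(\mathcal A)\cap\mathcal D$ is admissible, and $[L]=L(\mathcal A)$.*
2. *The map $\mathit{synth}$ sends the minimal DFA of each admissible $K$ to a CFM of $\mathfrak C$ accepting $[K]$.*
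3. *Given a DFA, one can decide in turn whether its language (D1) is contained in $\mathcal D$, (D2) is $\mathcal D$-saturated, and (D3) breaks no rule. A negative answer comes with a witness.*

*A class is* learnable *if it has a learning setup.*

### A. Looking Two Letters Ahead

A *frame* of a complete DFA is a pair $(S,V)$ of finite sets of words, both containing $\epsilon$, such that $S$ reaches every state and no two states accept the same words of $V$. By Lemma 2a), a closed table is a frame of its DFA. The *test set* of a frame is

$$T=S\cdot Act^{\le2}\cdot V.$$

An ordinary table inspects $S\cdot Act^{\le1}\cdot V$. The following lemma shows what the extra letter achieves.

**Lemma 3** *Let $\mathcal H$ be a DFA with language $K$, frame $(S,V)$ and test set $T$.*

a) *If $K\cap T\subseteq\mathcal D$, then $K\subseteq\mathcal D$.*

b) *If, in addition, $\mathcal H$ gives the same verdict on any two $\approx$-equivalent words of $T\cap\mathcal D$, then $K$ is $\mathcal D$-saturated.*

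*In particular, if $K$ agrees on $T$ with some $\mathcal D$-saturated language, then $K$ is itself $\mathcal D$-saturated.*

*Proof:* a) Let $z$ be a receive action. No word of $\mathcal D$ starts with $z$, so the states reached by $z$ and by the words $za$ accept nothing in $V$. They are therefore one and the same state $\bot$, which is a rejecting sink. Every other state accepts some word of $V$.

For each state $t$, choose $s_t\in S$ leading to $t$, taking $\epsilon$ for the initial state. We claim that

$$u\equiv s_t\quad\text{whenever $u$ leads to }t\ne\bot.\tag{1}$$

This is trivial for $u=\epsilon$. Suppose that $u$ leads to $t$ and $ua$ leads to $t'\neq\bot$. Then $t\ne\bot$. Choose $v\in V$ accepted from $t'$. Both $s_tav$ and $s_{t'}v$ lie in $K\cap T\subseteq\mathcal D$. Induction and Lemma 1a) give $ua\equiv s_ta\equiv s_{t'}$, which proves (1).

If $u$ leads to a final state $t$, then $s_t\in K\cap T\subseteq\mathcal D$, and (1) gives $u\in\mathcal D$.

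b) By Lemma 1b), it suffices to consider one swap. Let $uabv\in K$ and $ubav\in\mathcal D$, where $a$ and $b$ belong to different processes. Let $u$ lead to $t$, and put $s=s_t$. By a) and (1), both $sabv$ and $sbav$ lie in $\mathcal D$. Hence $sab\equiv sba$ by Lemma 1a).

For each $v'\in V$, the test words $sabv'$ and $sbav'$ are thus either both outside $\mathcal D$, or both in $\mathcal D$ and $\approx$-equivalent. Either way they get the same verdict. So $ab$ and $ba$ lead from $t$ to the same state, and $ubav\in K$. ∎

**Example 1** *Let $a$ be a send, $b$ the matching receive, and $L=W_2\cap\{a,b\}^*$. The table with $S=\{\epsilon,a\}$ and $V=\{\epsilon\}$ is closed. Its DFA is correct on $S\cdot Act^{\le1}\cdot V$, yet it accepts the improper word $bb$. The second letter of the test set exposes this.*

### B. Weak CFMs

Let $\mathfrak C_{\rm weak}$ be the class of deterministic universally bounded deadlock-free weak CFMs. Here $\mathcal D=W$. We use the following rules, where $(w_p)$ ranges over families of well-formed words indexed by the processes:

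- (R0) $\emptyset\vdash W$.
- (R1) $\{w_p\}_p\vdash\{u\}$, if $u\in W$ and $u{\restriction}p=w_p{\restriction}p$ for all $p$.
- (R2) $\{w_p\}_p\vdash uAct^*\cap W$, if $u$ is proper and $u{\restriction}p$ is a prefix of $w_p{\restriction}p$ for all $p$.

For a nonempty regular $K\subseteq W$, let $\mathcal A_K$ be the deterministic weak CFM whose $p$-component is the minimal DFA of $K{\restriction}p$ without its rejecting sink. Clearly $K\subseteq L(\mathcal A_K)$.

**Lemma 4**

a) *The language of a deadlock-free weak CFM breaks no rule.*

b) *Let an $r$-state DFA $\mathcal H$ accept $K\subseteq W$. In time polynomial in $r^k$ and $|Act|$, one can either find a rule that $K$ breaks, or establish that $\mathcal A_K\in\mathfrak C_{\rm weak}$ and $L(\mathcal A_K)=K$.*

*Proof:* a) In a weak CFM, any local paths that start in the initial states and spell the projections of a proper word $u$ form a run on $u$. This gives (R1). Deadlock freedom, applied to such a run, gives (R2). Applied to the empty run, it gives (R0).

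b) If $K=\emptyset$, then (R0) is broken. Otherwise delete the states that cannot reach a final state, so that $\mathcal H$ can read exactly the words of $\mathit{pref}(K)$.

Search the graph of tuples $(t,(t_p)_p)$ of $k+1$ states, starting with all of them initial. In one move, for some $p$, either $t$ and $t_p$ read the same action of $Act_p$, or $t_p$ alone reads an action outside $Act_p$. A tuple is reachable iff there are words $u$ and $u_p$, leading to $t$ and $t_p$, with $u_p{\restriction}p=u{\restriction}p$ for all $p$. The search finds such words of length less than $r^{k+1}$. Call a reachable tuple *bad* if

1. $u\in W$ and all $t_p$ are final, but $t$ is not; or
2. for some $p$ and $a\in Act_p$, the word $ua$ is proper and $t_p$ can read $a$, but $t$ cannot.

This does not depend on the choice of $u$. Indeed, two words leading to $t$ have a common completion in $K\subseteq W$, so Lemma 1a) applies.

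In case 1, $K$ breaks the rule $\{u_p\}_p\vdash\{u\}$. In case 2, extend $u_pa$ and the words $u_q$, $q\ne p$, by shortest paths to words of $K$. Since $ua\notin\mathit{pref}(K)$, these give an instance of (R2) for $ua$ that $K$ breaks.

Now suppose that no tuple is bad. We show by induction that every word on which $\mathcal A_K$ has a run lies in $\mathit{pref}(K)$. This holds for $\epsilon$. Let $ua$ have a run, with $u\in\mathit{pref}(K)$ and $a\in Act_p$. By the definition of $\mathcal A_K$, there is $u_p$ with $u_p{\restriction}p=u{\restriction}p$ and $u_pa\in\mathit{pref}(K)$. Take $u_q=u$ for $q\neq p$. As case 2 does not occur, $ua\in\mathit{pref}(K)$.

Since $\mathcal A_K$ accepts all of $K$ and has at most one run per word, it is deadlock-free. If it accepts $u$, then $u\in\mathit{pref}(K)\cap W$, and there are $u_p\in K$ with $u_p{\restriction}p=u{\restriction}p$. As case 1 does not occur, $u\in K$. Thus $L(\mathcal A_K)=K$. Finally, every word of $\mathit{pref}(K)$ has a completion of length less than $r$, so it leaves fewer than $r$ messages pending. Hence $K\subseteq W_r$. ∎

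### C. Learnable Classes

The learner is shown in Table I. It works with the language $L=L(\mathcal A)\cap\mathcal D$. To decide whether $w\in L$, it answers "no" if $w\notin\mathcal D$, and otherwise shows the MSC of $w$ to the teacher.

**TABLE I. The learning algorithm**

```
LEARN(D, ⊢, synth):
 1  S := {ε};  V := {ε};
 2  loop
 3     while some u ∈ S·Act has a row that no word of S has do S := S ∪ {u};
 4     H := the DFA of (S,V);
 5     if H errs on a word of S·Act^{≤2}·V then w := such a word;
 6     else if L(H) breaks a rule X ⊢ Y then             /* weak CFMs only */
 7          w := a word of X \ L or, if none exists, the teacher's word of Y ∩ L;
 8     else if the teacher accepts synth(H) then return synth(H);
 9     else w := a linearization in D of the teacher's MSC;
10     V := V ∪ suff(w);
```

**Theorem 2** *Each of the following classes $\mathfrak C$ is learnable:*

a) *the universally bounded CFMs, the deterministic universally bounded CFMs, and the deadlock-free universally bounded CFMs;*

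b) *the existentially $B$-bounded CFMs, for each $B\in\mathbb N$;*

c) *the class $\mathfrak C_{\rm weak}$.*

*For every target $\mathcal A\in\mathfrak C$,* LEARN *proposes only CFMs of $\mathfrak C$ and returns one that is equivalent to $\mathcal A$. It needs at most $N$ rounds, and hence at most $N$ equivalence queries, where $N$ is the size of the minimal DFA of $L$. In a) and c), it need not know a channel bound.*

*Proof:* In a) take $\mathcal D=W$, and in b) take $\mathcal D=W_B$. In both cases use no rules, and take $\mathit{synth}$ from Theorem 1. In c) take $\mathcal D=W$, the rules (R0)–(R2), and $\mathit{synth}(\mathcal H)=\mathcal A_{L(\mathcal H)}$. We check the three conditions of Definition 1.

1. In each case $L=L(\mathcal A)\cap W_B$ for some finite $B$. So $L$ is accepted by the finite automaton whose states are the *configurations* of $\mathcal A$ (local states and channel contents) with at most $B$ messages per channel. It is $\mathcal D$-saturated because $L(\mathcal A)$ is closed under $\approx$, and boundedness gives $[L]=L(\mathcal A)$. In c), it breaks no rule by Lemma 4a).
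2. This is Theorem 1 in a) and b), and Lemma 4b) in c).
3. For (D1) and (D2), minimize the given DFA. A frame is obtained from $\epsilon$, one word reaching each state, and one word separating each pair of states. If a hypothesis of Lemma 3 fails on the finite set $T$, we have a witness. Otherwise the lemma gives a positive answer. Lemma 4 settles (D3).

Now consider a round of LEARN. If line 5 finds no error, then $L(\mathcal H)$ is $\mathcal D$-saturated by Lemma 3. So line 6 can be carried out, and line 8 is reached only with an admissible $L(\mathcal H)$.

Whichever line chooses $w$, the DFA $\mathcal H$ errs on it. In line 7, the word exists because $L$ breaks no rule, and $\mathcal H$ accepts all of $X$ and nothing of $Y$. In line 9, the teacher's MSC separates $[L(\mathcal H)]$ from $[L]$. It therefore has a linearization in $\mathcal D$, and this word separates the saturated languages $L(\mathcal H)$ and $L$.

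By Lemma 2b), the next round enlarges $S$. As $|S|\le N$, the algorithm returns within $N$ rounds, and it does so only with a correct CFM. ∎

The argument also gives the general statement of [8, Theorem 3], with LEARN as the algorithm. For a setup with an arbitrary $\mathcal D\subseteq W$, let line 5 test the witnesses supplied by (D1) and (D2). The DFA errs on any accepted word outside $\mathcal D$, and on one of any two equivalent words of $\mathcal D$ that it separates.

### D. Complexity

We adopt the convention of [8] that calls to $\mathit{synth}$ are not charged. Let $m$ bound the number of events in the MSCs that the teacher supplies. Let the target have size $n$ and channel bound $B$, and put

$$C=C(n,B)=(n\mu+1)^{Bk(k-1)+k}.$$

**Theorem 3**

a) *The running time of* LEARN *and its number of membership queries are polynomial in $N$, $|Act|$ and $m$. For $\mathfrak C_{\rm weak}$, this holds with $N^k$ in place of $N$.*

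b) *If $\mathcal A$ is deterministic with one initial tuple, then $N\le C$. If $\mathcal A$ uses at most $n$ control messages per send action, then $N\le2^C$. In all cases $N\le2^{C^2}$.*

c) *With a larger test set, every target is learned with at most $C$ equivalence queries, in time $2^{C^{O(1)}}(m+1)^{O(1)}$.*

*Proof:* a) The words of $S$ are shorter than $N$, and $V$ is suffix-closed. So a word from line 5 adds at most $N+1$ suffixes to $V$. A word from the teacher adds at most $m$, and a word of $X$ adds at most $N^{k+1}+N$. There are at most $N$ rounds, and the words of $V$ are shorter than $|V|$. The claim follows, using Lemma 4b) for line 6.

b) With at most $h$ control messages per send action, the configuration automaton has at most $n^k(h\mu+1)^{Bk(k-1)}$ reachable states. This is less than $C$ for $h\le n$, and less than $C^2$ for $h\le n^2$.

A deterministic CFM has $h\le n$. If it has one initial tuple, its configuration automaton is deterministic and lacks only a sink. This proves the first claim, and the subset construction proves the second.

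For the third, replace the control message of each send transition by the pair of its source and target. Let each receive transition admit the pairs of those send transitions that it matched before. Two transitions match in the new machine iff they stem from two that matched in the old one, so the language is unchanged. Call a CFM *normal* if its control messages are pairs of its states. The new machine is normal, so $h\le n^2$.

c) Suppose that the next equivalence query is the $j$-th. Consider all languages $L(\mathcal A')\cap W_b$ with $\mathcal A'$ normal and $C(|\mathcal A'|,b)\le j$. For each of them that differs from $L(\mathcal H)$, add a shortest word of the symmetric difference to the test in line 5. When $j=C$, one of these languages is $L$, so only a correct conjecture passes the test.

Each pair $(\mathcal A',b)$ is described by $j^{O(1)}$ bits and gives a DFA with at most $2^{j^2}$ states. So there are $2^{j^{O(1)}}$ added words, each of length at most $N2^{j^2}$. The count in a) now gives the time bound. ∎

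These estimates yield the bounds of [8]. Note that $C\le(n\mu+1)^{Bk^2+k}$.

- *Nondeterministic targets* [8, Theorems 6 and 7]. Parts a) and b) give the stated bounds under the convention of [8] that control messages are local states. Part c) gives them without this convention, and with exponentially fewer equivalence queries.
- *Weak targets* [8, Theorem 8]. The stated number of equivalence queries is $(n\mu+1)^{Bk^2}$, which is at least $C$ for $B\ge1$. For $B=0$ we have $L=\{\epsilon\}$, and the first conjecture is correct. Our time and membership bounds are polynomial in $n$, $\mu$ and $m$, and singly exponential in $B$ and $k$. Those of [8] are exponential in $n$ and doubly exponential in $B$ and $k$.
- *Deterministic targets* [8, Theorem 5]. Parts a) and b) give the stated bounds for targets with one initial tuple.

The last assumption is implicit in [8], whose proof treats the configuration automaton as a DFA. Without it, c) still gives the stated number of equivalence queries, but we do not claim polynomial time. Indeed, the DFA that both learners construct can then be superpolynomial in $n$. To see this, let two processes alternate requests and replies, let the initial tuple select one of the first $i$ primes, and accept if that prime divides the number of exchanges. Then $n$ is linear in the sum of these primes, while $N$ is at least their product.

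## V. Related Work

*Learning from MSCs.* The problem, the notion of a learning setup and the learnability results are due to Bollig et al. [7, 8]. Theirs is the only earlier proof known to us. Its labeling and diamond criteria come from Henriksen et al. [13]. Invariant (1) and the swap argument in Lemma 3 descend from these criteria, but here they follow from the test and the learner never computes them. The price is a factor $|Act|$ in the size of the table. The extra constraints in Lemma 1b) are those of Lohrey and Muscholl [16].

*Learning and testing automata.* Tables are due to Angluin [4]. Keeping their rows distinct follows Rivest and Schapire [19], and adding all suffixes of a counterexample follows Maler and Pnueli [17]. Lemma 1a) is the property that characterizes Angluin's zero-reversible languages [3]. The set $T$ is the test suite of Vasilevskii [20] and Chow [9] for one extra state. They use it to establish equivalence under a bound on the size of the target, whereas Lemma 3 establishes saturation without any such bound.

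The closest relative of Lemma 3b) is a lemma of Fica and Otop [10, Lemma 4]. They check rewrite rules at each state of a minimal DFA, and build counterexamples from access words and separating suffixes. For MSCs, the legality of a swap depends on the channel contents, which is why part a) is needed. Table conditions that force well-behaved conjectures also appear in learning pomset languages [12] and negotiations [18].

*Realizability.* Rules (R1) and (R2) and the machine $\mathcal A_K$ go back to Alur, Etessami and Yannakakis [1, 2]; see also Lohrey [15]. The idea of checking prefixes one action at a time is from [1]. Li et al. [14] decide implementability of global protocols by reachability in the specification, without first building an implementation. Lemma 4 applies these ideas to a DFA of well-formed words. Bollig, Fortin and Gastin [6] give another proof of Theorem 1b).

## VI. Conclusion and Future Work

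A conjecture that agrees with a saturated target on $S\cdot Act^{\le2}\cdot V$ is itself saturated. This fact reduces the learning of bounded CFMs to an ordinary table algorithm, with one added graph search for weak machines. We have not considered the storage optimization of [8, Section V] or the experiments reported there. It remains to be measured how many of the additional test words are well-formed and thus reach the teacher in practice.

## References

[1] R. Alur, K. Etessami, and M. Yannakakis. Inference of message sequence charts. *IEEE TSE*, 29(7):623–633, 2003.

[2] R. Alur, K. Etessami, and M. Yannakakis. Realizability and verification of MSC graphs. *Theor. Comput. Sci.*, 331(1):97–114, 2005.

[3] D. Angluin. Inference of reversible languages. *J. ACM*, 29(3):741–765, 1982.

[4] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

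[5] N. Baudru and R. Morin. Synthesis of safe message-passing systems. In *FSTTCS*, pages 277–289. Springer, 2007.

[6] B. Bollig, M. Fortin, and P. Gastin. It is easy to be wise after the event: Communicating finite-state machines capture first-order logic with "happened before". arXiv:1804.10076, 2018.

[7] B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Replaying play in and play out: Synthesis of design models from scenarios by learning. In *TACAS*, pages 435–450. Springer, 2007.

[8] B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Learning communicating automata from MSCs. *IEEE TSE*, 36(3):390–408, 2010.

[9] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE TSE*, 4(3):178–187, 1978.

[10] M. Fica and J. Otop. Active automata learning with advice. arXiv:2508.10535, 2025.

[11] B. Genest, D. Kuske, and A. Muscholl. A Kleene theorem and model checking algorithms for existentially bounded communicating automata. *Inf. Comput.*, 204(6):920–956, 2006.

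[12] G. van Heerdt, T. Kappé, J. Rot, and A. Silva. Learning pomset automata. arXiv:2102.07504, 2021.

[13] J. G. Henriksen, M. Mukund, K. Narayan Kumar, M. Sohoni, and P. S. Thiagarajan. A theory of regular MSC languages. *Inf. Comput.*, 202(1):1–38, 2005.

[14] E. Li, F. Stutz, T. Wies, and D. Zufferey. Characterizing implementability of global protocols with infinite states and data. arXiv:2411.05722, 2024.

[15] M. Lohrey. Realizability of high-level message sequence charts: closing the gaps. *Theor. Comput. Sci.*, 309(1–3):529–554, 2003.

[16] M. Lohrey and A. Muscholl. Bounded MSC communication. *Inf. Comput.*, 189(2):160–181, 2004.

[17] O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Inf. Comput.*, 118(2):316–326, 1995.

[18] A. Muscholl and I. Walukiewicz. Active learning for sound negotiations. arXiv:2110.02783, 2021.

[19] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2):299–347, 1993.

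[20] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9(4):653–665, 1973.
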